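\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\mypara}[1]{\vspace{1.2ex}\noindent\textbf{\textit{#1}}\quad}
\newcommand{\bx}{\mathbb{X}}
\newcommand{\bu}{\mathbb{U}}
\newcommand{\bW}{\mathbb{W}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ct}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Nind}{N_{\mathrm{ind}}}
\newcommand{\Ncrn}{N_{\mathrm{crn}}}
\DeclareMathOperator{\enc}{enc}
\DeclareMathOperator{\dec}{dec}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
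\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title[The Curse of Dimensionality in Average-Cost Control]{Planning, Learning, and the Curse of Dimensionality in Average-Cost Wasserstein Regular MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The paper studies whether average-cost control of a contracting stochastic system must become intractable in high dimension. We consider recursions $X_{t+1}=f(X_t,U_t,W_t)$ on a bounded state space, with a Lipschitz cost and a fixed contraction factor $\alpha\in(0,1)$. For a fixed finite action set we prove three results. First, if only independent transitions can be sampled, estimating the optimal average cost on $[0,1]^d$ with the maximum norm to inverse polynomial accuracy takes $\exp(d^{1-o(1)})$ samples in the worst case, however strong the contraction. Second, if simulated disturbances can be reused, an $\eps$-optimal randomized stationary policy can be executed with $\mathrm{poly}(1/\eps)$ simulator calls and arithmetic operations per step, regardless of the dimension. Third, if $f$ and the cost are known and $f$ contracts for every disturbance value, then $n$ observed disturbances yield a policy with expected loss $O(n^{-1/2}\ln n)$ and $\mathrm{poly}(n)$ work per step, again regardless of the dimension. For models that are Lipschitz in an action ranging over a cube, we determine the dimension-free complexity of estimating the optimal cost. It is $\exp(\eps^{-1+o(1)})$ with independent transitions, and $\exp((\kappa+o(1))\ln^2(1/\eps))$, with an explicit $\kappa$, with reusable disturbances.
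\end{abstract}

\maketitle

\section{Introduction}
In this paper, we ask how much simulation, data and computation average-cost control requires when the state has very high dimension. Our starting point is the work of Zhou, Song and Y\"uksel \cite{ZSY} on Markov decision processes (MDPs) whose kernels contract the Wasserstein-1 distance. They give learning guarantees for two kinds of data. With sampled transitions, their sample sizes are exponential in the state dimension. With sampled disturbances, their nonparametric average-cost rate deteriorates with the noise dimension, and the learned model must still be solved on the whole state space.

A contracting system forgets its past geometrically fast. One might therefore expect it to be as tractable as a discounted problem, where dependence on the dimension can be avoided. We show that, for finite action sets, this expectation is wrong for the first kind of data and right for the second.

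\subsection{Preliminaries on Controlled Stochastic Recursions}
Let $(\bx,d_\bx)$ be a Polish state space, $\bu$ an action space and $\bW$ a standard Borel space. The system is
\[
X_{t+1}=f(X_t,U_t,W_t),\qquad \{W_t\}\text{ i.i.d.\ with law }\mu,
\]
where $f$ is measurable. We write $\ct(\cdot|x,u)$ for the law of $f(x,u,W_0)$, and $c(x,u)$ for the stage cost. Policies may be randomized and history dependent. A stationary policy is a stochastic kernel $\gamma(du|x)$.

\begin{itemize}
\item[(a)] \textbf{Discounted cost.} For $\beta\in(0,1)$, let $J_\beta(\gamma)(x):=\E^\gamma_x\sum_{t\ge0}\beta^tc(X_t,U_t)$.
\item[(b)] \textbf{Average cost.} Let $J_\infty(\gamma)(x):=\limsup_{T\to\infty}T^{-1}\E^\gamma_x\sum_{t<T}c(X_t,U_t)$.
\end{itemize}
The infima over policies are $J^*_\beta$ and $J^*_\infty$. Under our assumptions $J^*_\infty$ is a constant, denoted by $g^*$. To treat the criteria together, we put $\bar J_\beta:=(1-\beta)J_\beta$ for $\beta<1$ and $\bar J_1:=J_\infty$.

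\subsection{Problem Statement, Organization, and Contributions}
We consider bounded state spaces, Lipschitz costs, and maps $f$ that contract the state in mean by a factor $\alpha$ (Assumption \ref{as:main}). An algorithm knows $(\bx,d_\bx)$, $\bu$ and $\alpha$. It makes adaptive calls, at arbitrary states, to one of two devices.
\begin{itemize}
\item A \emph{transition simulator} answers $(x,u)$ with $c(x,u)$ and a fresh sample from $\ct(\cdot|x,u)$.
\item A \emph{disturbance simulator} draws disturbances $W\sim\mu$ on request. For any $W$ drawn earlier, it answers $(x,u,W)$ with $c(x,u)$ and $f(x,u,W)$.
\end{itemize}
The first device is the adaptive form of the independent sampling scheme in \cite[Section 3]{ZSY}. The second provides common random numbers. It is available when $f$ and $c$ are known and the noise can be sampled, as in \cite[Section 4]{ZSY}, or when a simulation program can be rerun with the same seed.

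Let $\Nind(\eps)$ and $\Ncrn(\eps)$ be the least numbers of calls to the two devices that suffice to estimate $g^*$ within $\eps$, with probability at least $2/3$, for all systems satisfying Assumption \ref{as:main}. The worst case includes the choice of state space, so both quantities are dimension-free.

\mypara{Organization of the paper.} Section \ref{sec:plan} constructs the planning algorithm, and Section \ref{sec:learn} applies it to an empirical noise distribution. Section \ref{sec:lower} proves the lower bounds for independent transitions. Section \ref{sec:cont} treats continuous actions.

\mypara{Contributions.} In (i)--(iii), the number of actions $A\ge2$ and the factor $\alpha\in(0,1)$ are fixed, and $\theta:=\ln A/\ln(1/\alpha)$.
\begin{itemize}
\item[(i)] With a disturbance simulator, an $\eps$-optimal randomized stationary policy can be executed with work polynomial in $1/\eps$ per step. The same bound holds for the average cost and for the normalized discounted cost at every discount factor (Theorem \ref{thm:plan}). The exponent of $\Ncrn$ is $(1+o(1))\theta$ as $A\to\infty$ (Corollary \ref{cor:exp}).

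\item[(ii)] If $f$ and $c$ are known and the contraction is pathwise, then $n$ observed disturbances give expected average-cost loss $O(n^{-1/2}\ln n)$, with work polynomial in $n$ per step (Theorem \ref{thm:learn}). Neither bound involves a dimension. Up to the logarithm, this includes the rate asked for in \cite[Section 4.2]{ZSY}.

\item[(iii)] With a transition simulator, $\Nind(\eps)\ge\exp(\eps^{-\theta/(1+\theta)+o(1)})$ (Theorem \ref{thm:lower}). On $[0,1]^{d_1}$ with the maximum norm, inverse polynomial accuracy requires $\exp(d_1^{1-o(1)})$ calls, even for a known linear cost (Theorem \ref{thm:cube}).

\item[(iv)] If $\bu=[0,1]^{d_2}$ and the model is also Lipschitz in the action, then for fixed $\alpha$ and $d_2$ (Theorem \ref{thm:cont}),
\[
\ln\Nind(\eps)=\eps^{-1+o(1)},\qquad \ln\Ncrn(\eps)=(1+o(1))\frac{d_2\ln^2(1/\eps)}{2\ln(1/\alpha)}.
\]
\end{itemize}

\subsection{Literature Review}
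Deterministic methods for continuous-state dynamic programming have worst-case cost exponential in the dimension \cite{CT}. Rust \cite{Rust} avoids this by randomization for discounted problems with known, regular transition densities. We assume no densities and no minorization.

\mypara{Dimension-free planning.} Sparse sampling \cite{KMN} works on any state space, at a cost exponential in the effective horizon. Beck, Jentzen, Kleinberg and Kruse \cite{BJKK} obtain polynomial cost for each fixed discount factor, with an exponent that is unbounded as $\beta\to1$. For Wasserstein nonexpansive kernels on $[0,1]^{d_1}$, Belomestny \cite{Bel} finds exponents of order $\min\{d_1,\ln A/(1-\beta)\}$. These are the closest results to ours. An average-cost problem needs $1-\beta$ of order $\eps$, so their dimension-free bounds become exponential. Under strict contraction, we know of no earlier dimension-free polynomial upper bound for the average cost, and no earlier superpolynomial lower bound.

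Multilevel Monte Carlo is due to Heinrich \cite{Hei} and Giles \cite{Giles}. Our estimator \eqref{eq:mlmc} is a finite-horizon variant of the recursion in \cite{BJKK}; see also \cite{SW,SHK} for nested expectations of fixed depth. Reusing simulator seeds is the basis of \cite{NJ}. Sharing samples between nodes appears in mesh methods \cite{BG}, and finite windows are used for partially observed models in \cite{KY}. The new step is to restart the multilevel tree after each memory length. The cost is then exponential in the memory and polynomial in the horizon.

\mypara{Disturbance estimation.} Parametric rates for discounted problems are proved in \cite{ZSY,WMSBZ}, with constants depending on the state dimension. For finitely many controlled states, variance reduction gives $\eps^{-2}$ sample bounds up to logarithms \cite{LBC,PRAP}. We instead regularize by a smaller discount factor, an idea studied in \cite{JKSL}, and use the theory of uniform stability \cite{FV,BKZ}.

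\mypara{Lower bounds.} Hiding latent states behind a random encoding is a familiar device in reinforcement learning; see, e.g., \cite{KLS}. Such examples rely on a state that remembers early events over the whole horizon, which contraction forbids. In our example, the costs make the controller carry that memory. Its clock is a variant of a robust positioning sequence \cite{BK}.

\subsection{Regularity of the System}

\begin{assumption}\label{as:main}
Let $\alpha\in(0,1)$.

\noindent\textbf{(a).} The diameter of $\bx$ is at most $1$. The cost takes values in $[0,1]$ and is $1$-Lipschitz in $x$.

\noindent\textbf{(b).} For all $x,y,u$, we have $\int d_\bx(f(x,u,w),f(y,u,w))\,\mu(dw)\le\alpha\,d_\bx(x,y)$.
\end{assumption}

We call the contraction \emph{pathwise} if every map $f(\cdot,u,w)$ is $\alpha$-Lipschitz, as in the average-cost results of \cite[Section 4]{ZSY}.

\begin{remark}
Part (b) gives $\mathcal W_1(\ct(\cdot|x,u),\ct(\cdot|y,u))\le\alpha\,d_\bx(x,y)$, so the MDP is Wasserstein regular in the sense of \cite{ZSY}. Part (a) is a normalization. For a general bounded space and a bounded nonnegative Lipschitz cost, divide $\eps$ by $\max\{\|c\|_\infty,\|c\|_{\mathrm{Lip}}\operatorname{diam}\bx\}$.
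\end{remark}

Until Section \ref{sec:cont}, $\bu$ is finite with $A\ge2$ elements. We write
\[
L:=\frac1{1-\alpha},\qquad p:=\log_2(2A),
\]
so that $p\ge2$ and $A^{1/p}\le2$. The letter $C$ denotes absolute constants, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. \emph{Work} counts simulator calls and arithmetic operations.

\section{Planning with a Disturbance Simulator}\label{sec:plan}
Subsection \ref{sub:oe} relates the two criteria. Subsection \ref{sub:window} solves finite-horizon problems whose costs have finite memory, and Subsection \ref{sub:approx} reduces the control problem to such a problem.

\subsection{Optimality Equations}\label{sub:oe}
Let $\mathbb T_\beta v(x):=\min_u\{c(x,u)+\beta\int v(y)\ct(dy|x,u)\}$. This operator is a $\beta$-contraction in the supremum norm, and its fixed point is $J^*_\beta$ \cite{HL}. The next lemma is standard; compare \cite{Hin,ZSY}.

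\begin{lemma}\label{lem:oe}
Under Assumption \ref{as:main}, $J^*_\infty$ equals a constant $g^*$. For every $\beta\in(0,1)$, the function $J^*_\beta$ is $L$-Lipschitz and $\|(1-\beta)J^*_\beta-g^*\|_\infty\le(1-\beta)L$.
\end{lemma}

\begin{proof}
Since $1+\alpha L=L$, the operator $\mathbb T_\beta$ preserves the $L$-Lipschitz functions. Hence $V:=J^*_\beta$ is $L$-Lipschitz, and $\sup V-\inf V\le L$. For all $(x,u)$,
\[
c(x,u)+\int V(y)\ct(dy|x,u)\ge V(x)+(1-\beta)\inf V.
\]
For an action attaining the minimum in $\mathbb T_\beta V(x)$, the left side is at most $V(x)+(1-\beta)\sup V$. Summing along trajectories shows that every $J^*_\infty(x)$ lies between $(1-\beta)\inf V$ and $(1-\beta)\sup V$. This interval has length at most $(1-\beta)L$, which tends to zero as $\beta\to1$.
\end{proof}

\subsection{Problems with Finite Memory}\label{sub:window}

\begin{definition}[Window problem]
Let $k\ge1$, and let $H$ be a positive multiple of $k$. Let $\cA$ be a set of at most $A^{k+1}$ elements, with an update map $(a,u)\mapsto a\circ u$ from $\cA\times\bu$ to $\cA$. For $z=(a,w_1,\dots,w_k)\in\bS:=\cA\times\bW^k$ and $\Psi:\bS\to\mathbb R$, put
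\[
\sM\Psi(z,w):=\min_{u\in\bu}\Psi(a\circ u,\,w,w_1,\dots,w_{k-1}).
\]
Given measurable costs $\ell_t:\bS\to[0,1]$, the values of the window problem are
\[
Q_H:=0,\qquad Q_t(z):=\ell_t(z)+\int\sM Q_{t+1}(z,w)\,\mu(dw),\quad 0\le t<H.
\]
\end{definition}

We first consider one block of $k$ steps, starting at a multiple $s<H$ of $k$. For a measurable $G:\bS\to[0,H]$, let
\[
\Phi_k:=G,\qquad \Phi_j(z):=\ell_{s+j}(z)+\int\sM\Phi_{j+1}(z,w)\,\mu(dw),\qquad \mathcal B_sG:=\Phi_0.
\]
Thus $Q_s=\mathcal B_sQ_{s+k}$. Define random functions by $\hat\Phi_{j,0}:=0$, by $\hat\Phi_{k,r}:=G$ for $r\ge1$, and, for $j<k$ and $r\ge1$, by
\begin{equation}\label{eq:mlmc}
\hat\Phi_{j,r}(z):=\ell_{s+j}(z)+\sum_{i=1}^r\frac1{9^{r-i}}\sum_{l=1}^{9^{r-i}}\Big(\sM\Psi_{i,l}(z,W_{i,l})-\sM\Psi'_{i,l}(z,W_{i,l})\Big).
\end{equation}
Here $W_{i,l}\sim\mu$, the function $\Psi_{i,l}$ is a copy of $\hat\Phi_{j+1,i}$, and $\Psi'_{i,l}$ is a copy of $\hat\Phi_{j+1,i-1}$. All of these are independent, and the same draws are used for every $z$. The recursion defines a tree, whose vertices are the copies and whose edges carry disturbances.

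\begin{lemma}\label{lem:block}
Let $B:=38\sqrt p$. The tree of $\hat\Phi_{j,r}$ has at most $4^{k-j}16^r$ vertices, and
\[
\sup_z\|\hat\Phi_{j,r}(z)-\Phi_j(z)\|_p\le2HB^{k-j}2^{-r}.
\]
\end{lemma}

\begin{proof}
Both claims hold if $r=0$ or $j=k$, since $0\le\Phi_j\le2H$. We use backward induction on $j$. The number of vertices is at most
\[
1+4^{k-j-1}\sum_{i=1}^r9^{r-i}(16^i+16^{i-1})\le1+\tfrac{17}{7}\,4^{k-j-1}16^r\le4^{k-j}16^r.
\]

Put $E:=2HB^{k-j-1}$. The $L^p$ norm of a maximum of $A$ absolute errors is at most $A^{1/p}\le2$ times the largest of their norms. Hence, for all $z$, $w$ and $i\ge0$,
\[
\|\sM\hat\Phi_{j+1,i}(z,w)-\sM\Phi_{j+1}(z,w)\|_p\le2E\,2^{-i}.
\]
The expectations in \eqref{eq:mlmc} telescope, so the bias is at most $2E2^{-r}$. Each difference at level $i$ has norm at most $6E2^{-i}$, and at most $12E2^{-i}$ after centering. Independent centered variables satisfy $\|\sum_lY_l\|_p^2\le(p-1)\sum_l\|Y_l\|_p^2$ for $p\ge2$ \cite{Rio}. The total error is therefore at most
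\[
2E2^{-r}+\sum_{i=1}^r12\sqrt p\,E\,2^{-i}3^{-(r-i)}\le(2+36\sqrt p)E2^{-r}\le BE2^{-r}.\qedhere
\]
\end{proof}

The factor $B^k$ prevents us from using a single tree over the whole horizon. The next theorem shows that errors from different blocks only add.

\begin{theorem}\label{thm:window}
For any window problem, $\eta\in(0,1/2]$ and $\bw\in\bW^k$, one can compute $\hat Q_0(\cdot,\bw)$ with
\[
\E\max_{a\in\cA}|\hat Q_0(a,\bw)-Q_0(a,\bw)|\le\eta,
\]
using at most $A|\cA|\,p^{Ck}(H/\eta)^C$ draws, evaluations of the $\ell_t$ and of the update map, and arithmetic operations.
\end{theorem}

\begin{proof}
Let $r$ be the least integer for which $\zeta:=2^{k+2}HB^k2^{-r}$ is at most $\eta/H$. Draw an independent tree for each block. Set $\hat Q_H:=0$. For $s=H-k,\dots,k,0$, let $\hat Q_s$ be the function $\hat\Phi_{0,r}$ of block $s$, with $G=\hat Q_{s+k}$, clipped to $[0,H]$.

\smallskip\noindent\textbf{Error.} After $k$ steps, the window consists of $k$ new disturbances, whose law does not depend on the actions. Bounding each difference of minima by a maximum of differences gives
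\begin{equation}\label{eq:nonexp}
\sup_z|\mathcal B_sG(z)-\mathcal B_sG'(z)|\le\int\max_a|G(a,\bw')-G'(a,\bw')|\,\mu^{\otimes k}(d\bw').
\end{equation}
Let $e_s:=\sup_{\bw'}\E\max_a|\hat Q_s(a,\bw')-Q_s(a,\bw')|$. Condition on the later blocks, which fixes $G$. By Lemma \ref{lem:block} and $|\cA|^{1/p}\le2^{k+1}$, we have $\E\max_a|\hat\Phi_{0,r}-\mathcal B_sG|(a,\bw')\le\zeta$ for every $\bw'$. Clipping does not increase the distance to $Q_s$. Thus \eqref{eq:nonexp} gives $e_s\le\zeta+e_{s+k}$, and $e_0\le H\zeta\le\eta$.

\smallskip\noindent\textbf{Work.} Each tree has at most $S:=4^k16^r\le p^{Ck}(H/\eta)^C$ vertices. A vertex of depth $k$ determines a word in $\bW^k$, read along its path from the root. Whatever its argument, $\hat Q_s$ uses $\hat Q_{s+k}$ only at these words. It therefore suffices to tabulate $\hat Q_s(\cdot,\bw')$ for the words $\bw'$ of the preceding block, and for $\bw'=\bw$ when $s=0$.

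We fill the tables backward in $s$. Once $\bw'$ is fixed, the disturbance window at every vertex is determined. We compute the $|\cA|$ values at each vertex, starting from the leaves, with $O(A|\cA|)$ operations per edge. The total is $O(HS^2A|\cA|)$.
\end{proof}

\subsection{Bounds on the Planning Complexity}\label{sub:approx}
Fix a reference state $o$, a state $x$ and $\beta\in(0,1)$. Take $\cA=\bu^{k+1}$, with $a=(u_0,\dots,u_k)$ and $a\circ u=(u,u_0,\dots,u_{k-1})$. Thus $u_j$ and $w_j$ are the action and the disturbance $j$ steps ago. For $0\le j\le k$, let $F_j(y,z)$ be the state reached from $y$ by applying $(u_j,w_j),\dots,(u_1,w_1)$ in this order. Define
\begin{equation}\label{eq:costs}
\ell^x_t(z):=\begin{cases}\beta^tc(F_t(x,z),u_0),&t<k,\\ \beta^tc(F_k(o,z),u_0),&t\ge k.\end{cases}
\end{equation}
One evaluation takes at most $k+1$ simulator calls. For these costs, $Q_0(z)$ depends on $z$ only through $u_0$. We denote it by $q(x,u_0)$, and set $v(x):=\min_uq(x,u)$.

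\begin{lemma}\label{lem:resid}
Suppose Assumption \ref{as:main} holds, and let $\Delta:=\alpha^k+\beta^H$. Then, for all $(x,u)$,
\[
\Big|q(x,u)-c(x,u)-\beta\int v(y)\ct(dy|x,u)\Big|\le\Delta.
\]
Consequently, $\|v-J^*_\beta\|_\infty\le\Delta/(1-\beta)$.
\end{lemma}

\begin{proof}
Fix $U_0=u$ and $W_0=w$, and put $x':=f(x,u,w)$ and $o':=f(o,u,w)$. Consider controls $U_t$, $t\ge1$, that are functions of $W_1,\dots,W_{t-1}$, and let $Z_t$ be the window at time $t$. By dynamic programming, $q(x,u)-c(x,u)$ is the integral over $w$ of the least value of $\E\sum_{t=1}^{H-1}\ell^x_t(Z_t)$. Likewise, $\beta v(x')$ is the least value of $\E\sum_{t=1}^H\beta\ell^{x'}_{t-1}(Z_t)$ over the same controls.

The second sum has an extra term at $t=H$, which is at most $\beta^H$. The other terms agree, except at $t=k$. There the two states are $F_{k-1}(o',Z_k)$ and $F_{k-1}(x',Z_k)$. Each $W_t$ is independent of the past and of $U_t$, so their expected distance is at most $\alpha^{k-1}d_\bx(o',x')$ under every control. Integrating over $w$ proves the first claim. It implies $\|v-\mathbb T_\beta v\|_\infty\le\Delta$, which proves the second.
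\end{proof}

The \emph{planning policy} acts as follows. At state $x$, it computes an estimate $\hat q(x,\cdot)$ by Theorem \ref{thm:window} with fresh draws, and plays the first minimizer. This is a randomized stationary policy. It does not use the metric $d_\bx$.

\begin{theorem}\label{thm:plan}
Suppose Assumption \ref{as:main} holds and $|\bu|=A$. Let $\beta\in(0,1]$, $\eps\in(0,1/2]$ and $k:=\lceil\ln(16/\eps)/\ln(1/\alpha)\rceil$. Given a disturbance simulator, there is a randomized stationary policy $\gamma$ with
\[
\|\bar J_\beta(\gamma)-\bar J^*_\beta\|_\infty\le\eps,
\]
each action of which is computed with work at most $A^{k+2}p^{Ck}(L/\eps)^C$. The same work suffices to estimate $g^*$ within $\eps$ with probability at least $2/3$.
\end{theorem}

\begin{proof}
Put $\beta_0:=1-\eps/(8L)$, $b:=\min\{\beta,\beta_0\}$ and $\eta:=\eps/8$. Let $H$ be the least multiple of $k$ with $\beta_0^H\le\eps/16$, so that $H\le(L/\eps)^C$. Use the planning policy with discount factor $b$. Then $\Delta\le\eps/8$, and Theorem \ref{thm:window} gives the work bound.

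Let $c_\gamma$ and $P_\gamma$ be the cost and the transition operator under $\gamma$. The chosen action $\hat u$ satisfies $\E q(x,\hat u)\le v(x)+2\eta$. By Lemma \ref{lem:resid}, $c_\gamma+bP_\gamma v\le v+\Delta+2\eta$. Iterating this inequality and using the lemma again, we obtain
\[
\bar J_b(\gamma)\le\bar J^*_b+2\Delta+2\eta\le\bar J^*_b+\eps/2.
\]
This settles the case $\beta\le\beta_0$.

If $\beta>\beta_0$, then $J:=J_b(\gamma)$ satisfies $c_\gamma+\beta P_\gamma J\le J+(\beta-b)\sup J$. Iterating gives $\bar J_\beta(\gamma)\le(1-b)\sup J$, also when $\beta=1$. Two applications of Lemma \ref{lem:oe} yield
\[
\bar J_\beta(\gamma)\le g^*+\eps/8+\eps/2\le\bar J^*_\beta+3\eps/4.
\]
Finally, take $b=\beta_0$ and $\hat g:=(1-b)\min_u\hat q(o,u)$. Then $\E|\hat g-g^*|\le(1-b)\eta+\Delta+\eps/8<\eps/3$, and Markov's inequality completes the proof.
\end{proof}

The factor $A^k$ is essentially necessary even without noise. The reason is a search argument like that for deterministic discounted planning \cite{HM}.

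\begin{corollary}\label{cor:exp}
For fixed $A$ and $\alpha$,
\[
\theta\le\liminf_{\eps\to0}\frac{\ln\Ncrn(\eps)}{\ln(1/\eps)}\le\limsup_{\eps\to0}\frac{\ln\Ncrn(\eps)}{\ln(1/\eps)}\le\theta+C+\frac{C\ln\log_2(2A)}{\ln(1/\alpha)}.
\]
\end{corollary}

\begin{proof}
The upper bound follows from Theorem \ref{thm:plan}. For the lower bound, let $k$ be the largest integer with $\alpha^{k-1}\ge3\eps$. Take
\[
\bx=\bu^k,\qquad d_\bx(x,y)=\max_j\alpha^{j-1}\mathbf 1\{x_j\ne y_j\},\qquad f(x,u,w)=(u,x_1,\dots,x_{k-1}).
\]
The constant cost $3\eps$ has $g^*=3\eps$. For $y\in\bx$, let $c_y(x)$ be the minimum of $3\eps$ and the distance from $x$ to the set of cyclic shifts of $y$. This cost has $g^*=0$.

Hence, for each $y$, a correct algorithm run on the constant cost must, with probability at least $1/3$, query a state where $c_y\ne3\eps$. For uniformly random $y$, a given state has this property with probability at most $kA^{-k}$. Thus $\Ncrn(\eps)\ge A^k/(3k)$.
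\end{proof}

\section{Application to Empirical Noise Estimation}\label{sec:learn}
In this section $f$ and $c$ are known, while $\mu$ is observed only through $n\ge2$ independent samples $\xi_1,\dots,\xi_n$. Let $\mu_n$ be their empirical measure. Resampling the data provides a disturbance simulator for the system driven by $\mu_n$. Set
\[
k:=\Big\lceil\frac{\ln n}{\ln(1/\alpha)}\Big\rceil,\qquad \Lambda:=(k+1)\,p\,\lceil\log_2n\rceil,\qquad \eps_n:=\sqrt{\Lambda/n},\qquad \beta:=1-\eps_n.
\]
When $\eps_n<1$, let $\gamma_n$ be the planning policy of the empirical system with these $k$ and $\beta$, with $\eta=1/n$, and with $H$ the least multiple of $k$ such that $\beta^H\le1/n$.

\begin{theorem}\label{thm:learn}
Suppose Assumption \ref{as:main} holds with pathwise contraction, $|\bu|=A$, and $\eps_n<1$. Then, in the true system,
\[
\E\,\|J_\infty(\gamma_n)-g^*\|_\infty\le CL\eps_n,
\]
and each action takes work at most $A^{k+2}p^{Ck}n^C$. For fixed $A$ and $\alpha$, the loss is $O(n^{-1/2}\ln n)$ and the work is polynomial in $n$.
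\end{theorem}

The obstacle identified in \cite{ZSY} is that the empirical value function depends on the data. Discounting makes its dependence on each single sample weak, so that the following result applies.

\begin{lemma}[{\cite[Theorem 4]{BKZ}}]\label{lem:bkz}
Let $g_1,\dots,g_n$ be functions of independent variables $\xi_1,\dots,\xi_n$. Suppose that $|g_i|\le M$, that $\E[g_i\mid\xi_j,\,j\ne i]=0$, and that changing one $\xi_j$ with $j\ne i$ changes $g_i$ by at most $\sigma$. Then, for $r\ge2$,
\[
\Big\|\frac1n\sum_ig_i\Big\|_r\le Cr\sigma\lceil\log_2n\rceil+CM\sqrt{r/n}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:learn}]
The work bound follows from Theorem \ref{thm:window}. By pathwise contraction, the empirical system satisfies Assumption \ref{as:main}. Its optimal $\beta$-discounted value $V$ is therefore $L$-Lipschitz. Define
\[
Q(x,u):=c(x,u)+\beta\int V(f(x,u,w))\,\mu_n(dw),\qquad e(x,u):=\int V(f(x,u,w))\,(\mu-\mu_n)(dw).
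\]
Lemma \ref{lem:resid} gives $|q-Q|\le\Delta/(1-\beta)\le2/(n\eps_n)\le\eps_n$. Since also $\eta\le\eps_n$,
\begin{equation}\label{eq:greedy}
\sum_u\gamma_n(u|x)Q(x,u)\le V(x)+4\eps_n\quad\text{for all }x.
\end{equation}

\smallskip\noindent\textbf{Reduction to $A^{k+1}$ test points.} Condition on the data. In the true system, under any policy and for $t\ge k$, the state $X_t$ is within $\alpha^k\le1/n$ of $F_k(o,Z_t)$. The disturbances in the window $Z_t$ have law $\mu^{\otimes k}$, and $e(\cdot,u)$ is $2L$-Lipschitz. Therefore
\[
\E|e(X_t,U_t)|\le\mathcal E+2L/n,\qquad \mathcal E:=\int\max_{a\in\bu^{k+1}}\big|e\big(F_k(o,(a,\bw)),u_0\big)\big|\,\mu^{\otimes k}(d\bw).
\]
Moreover,
\[
c(x,u)+\int V(y)\ct(dy|x,u)=Q(x,u)+e(x,u)+\eps_n\int V(f(x,u,w))\,\mu_n(dw).
\]
Sum this identity along trajectories. Using \eqref{eq:greedy} for $\gamma_n$, and $Q\ge V$ for an arbitrary policy, we get
\[
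J_\infty(\gamma_n)\le\eps_n\sup V+4\eps_n+\mathcal E+2L/n,\qquad g^*\ge\eps_n\inf V-\mathcal E-2L/n.
\]
Hence $\|J_\infty(\gamma_n)-g^*\|_\infty\le CL\eps_n+2\mathcal E$.

\smallskip\noindent\textbf{Stability.} Replacing one sample changes the empirical Bellman operator, applied to $V$, by at most $L/n$. It therefore changes $V$ by at most $\sigma:=L/(n\eps_n)$ in the supremum norm. Fix $(x,u)$, let $V_i:=\E[V\mid\xi_j,\,j\ne i]$, and put
\[
g_i:=\int V_i(f(x,u,w))\,\mu(dw)-V_i(f(x,u,\xi_i)).
\]
These functions satisfy the hypotheses of Lemma \ref{lem:bkz} with constants $L$ and $2\sigma$. Also $|e(x,u)-n^{-1}\sum_ig_i|\le2\sigma$. With $r=(k+1)p$, we obtain
\[
\|e(x,u)\|_r\le C\Lambda\sigma+CL\sqrt{\Lambda/n}\le CL\eps_n.
\]
For fixed $\bw$, the test points in $\mathcal E$ do not depend on the data. Since $A^{(k+1)/r}\le2$, it follows that $\E\,\mathcal E\le CL\eps_n$.
\end{proof}

\section{Lower Bounds for Independently Sampled Transitions}\label{sec:lower}
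We now show that Theorem \ref{thm:plan} has no counterpart for a transition simulator. In this section $A\ge2$ and $\alpha\in(0,1)$ are fixed, and asymptotic notation may depend on them.

\begin{theorem}\label{thm:lower}
There is a constant $K=K(A,\alpha)$ such that, for all sufficiently small $\eps$,
\[
\eps^{-\theta/(1+\theta)}e^{-K\sqrt{\ln(1/\eps)}}\le\ln\Nind(\eps)\le K\eps^{-1}\ln^2(1/\eps).
\]
The lower bound holds already for pathwise contractive systems.
\end{theorem}

\begin{theorem}\label{thm:cube}
Let $\bx=[0,1]^{d_1}$ with the maximum norm, and let $c(x,u)=x_1$. Suppose an algorithm estimates $g^*$ within $d_1^{-2-1/\theta}$, with probability at least $2/3$, for every system whose maps $f(\cdot,u,w)$ are all $\alpha$-Lipschitz. Then, in the worst case, it makes at least $\exp(d_1^{1-o(1)})$ calls to the transition simulator as $d_1\to\infty$.
\end{theorem}

In the hard systems, the state records only the last $k$ actions and disturbances. To avoid a small cost, the controller must keep spelling out the time on a clock with period about $A^k$. It must also pass one bit along a long chain of AND gates. A controller that can read the state opens every gate. An algorithm that sees only encoded states finds each gate closed with constant probability, and a closed gate erases the bit.

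\subsection{The Hard Systems}
Identify $\bu$ with $\{0,\dots,A-1\}$. Write $\bar u$ for the parity of $u$, and $\oplus$ for addition modulo $2$. For a large integer $m$, set
\[
k:=m^2+m+1,\quad \delta:=\alpha^{k-1},\quad D:=\Big\lfloor\frac{A^{m^2-4m}}{11m^3}\Big\rfloor-1,\quad P:=(D+1)m,\quad N:=\Big\lfloor\frac{(4/3)^D}{10}\Big\rfloor.
\]

\begin{lemma}\label{lem:clock}
For large $m$, there is a map $\lambda:\mathbb Z_P\to\bu\cup\{*\}$ with the following properties.

\noindent\textbf{(a).} $\lambda(i)=*$ if and only if $i\equiv1$ or $2\pmod m$.

\noindent\textbf{(b).} For $i\ne i'$, there is $0\le r<m^2$ such that $\lambda(i-r)$ and $\lambda(i'-r)$ are different elements of $\bu$.
\end{lemma}

The proof is given in Appendix \ref{app:clock}.

\mypara{Words.} A disturbance is a pair $(\omega,\nu)$, uniform on $\{0,1\}\times\{1,\dots,100N^2\}$. We call $\omega$ its \emph{mask} and $\nu$ its \emph{label}. A \emph{word} is a sequence $s=s_1\cdots s_l$, with $0\le l\le k$, of symbols $s_r=(u_r,\omega_r,\nu_r)$. The newest symbol comes first. For $r<l$, let
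\[
b_r:=\bar u_r\oplus\omega_{r+1}.
\]
The word \emph{fits $i$ to depth $h$} if $l\ge h$ and $\lambda(i-r+1)\in\{u_r,*\}$ for all $r\le h$. By Lemma \ref{lem:clock}, a word fits at most one $i$ to depth $m^2$. If it exists, this $i$ is the \emph{position} of the word.

Fix a hidden bit $\vartheta$. A word is \emph{free} if it fits some $i$ to depth $k$ and, in case $i=jm+1$, also passes test $j$:
\begin{equation}\label{eq:tests}
b_1=\vartheta\quad(j=0),\qquad b_1=b_mb_{m+1}\quad(0<j<D),\qquad b_mb_{m+1}=1\quad(j=D).
\end{equation}

\mypara{Encoding.} Let $\mathcal V$ be the set of nonempty words, let $M:=100Nk|\mathcal V|^2$, and let $\phi:\mathcal V\to\{1,\dots,M\}$ be injective. The state space is $\bx_0:=\{0,\dots,M\}^k$. Two different states are at distance $\alpha^j$, where $j$ is the length of their longest common prefix. Define
\[
\enc(s):=\big(\phi(s_1),\phi(s_1s_2),\dots,\phi(s_1\cdots s_l),0,\dots,0\big).
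\]
Let $\dec(x)$ be the longest word $s$, possibly empty, such that $x$ begins with the nonzero entries of $\enc(s)$. It is unique, and $\dec(\enc(s))=s$.

To obtain $f(x,u,w)$, put the symbol $(u,w)$ in front of $\dec(x)$, keep at most the first $k$ symbols, and encode the result. The cost $c(x)$ is $0$ if $\dec(x)$ is free, and $\delta$ otherwise.

\begin{lemma}\label{lem:gap}
This system satisfies Assumption \ref{as:main} with pathwise contraction. If $\vartheta=1$, then $g^*=0$. If $\vartheta=0$, then $g^*\ge\delta/(2P)$.
\end{lemma}

\begin{proof}
The first $j$ coordinates of $x$ determine $\dec(x)$ truncated to length $j$. For $j<k$, they therefore determine the first $j+1$ coordinates of $f(x,u,w)$. This proves contraction. The cost is $1$-Lipschitz because different states are at distance at least $\delta$.

Let $\vartheta=1$. At time $t$, play $\lambda(t)$ if $\lambda(t)\ne*$. Otherwise play the action $u\in\{0,1\}$ with $u\oplus\omega_1=1$, where $\omega_1$ is the newest mask in $\dec(X_t)$. From time $k$ on, every word fits its position to depth $k$, and all bits occurring in its test equal $1$. The cost is then zero.

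Let $\vartheta=0$, and suppose that $2P$ consecutive states have zero cost. Their positions increase by one at each step. Hence tests $0,1,\dots,D$ are passed in this order, at intervals of $m$ steps. The bit $b_1$ of one test is the bit $b_{m+1}$ of the next. By induction, $b_1=0$ in tests $0,\dots,D-1$, so test $D$ fails. This contradiction shows that every trajectory pays at least $\delta$ in every $2P$ steps.
\end{proof}

\subsection{Detecting the Hidden Bit}

\begin{lemma}\label{lem:hide}
No algorithm with at most $N$ calls to the transition simulator outputs $\vartheta$ with probability at least $2/3$ for all $\vartheta$ and all injective $\phi$.
\end{lemma}

\begin{proof}
Let $\vartheta$ be a fair bit, and let the values of $\phi$ be independent and uniform. Then $\phi$ is injective with probability at least $0.99$, so such an algorithm would succeed with probability at least $0.66$. The labels drawn in the $N$ calls are distinct with probability at least $0.99$. We fix distinct labels and show that the success probability is then at most $0.57$, which gives a contradiction.

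\smallskip\noindent\textbf{Step 1: removing the encoding.} Each call creates a \emph{node}, whose word is the one encoded in the returned state. Consider a modified simulator. In place of $\dec(x)$, it uses the longest prefix $s$ of an earlier node's word such that $x$ begins with the nonzero entries of $\enc(s)$. Ties are resolved in favor of the earliest node. If $s$ is nonempty, that node is the \emph{parent} of the new node.

The modified simulator reads $\phi$ only at prefixes of the new node's word. These begin with a new label, so they have not been read before. Consequently, the nonzero coordinates it returns are fresh uniform variables, and unread values of $\phi$ are independent of the current query. The probability that a coordinate of some query equals a value unread at that time is at most $Nk|\mathcal V|/M\le0.01$.

If this does not happen and $\phi$ is injective, then each nonempty $\dec(x)$ has been read. It is then a prefix of an earlier node's word, and the two simulators agree throughout. It remains to bound the success probability with the modified simulator by $0.55$.

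We may now generate the returned coordinates independently of all masks and of $\vartheta$. The parents, the lengths and actions of the words, and hence the positions, are determined by the transcript. Only the returned costs involve the masks or $\vartheta$. In the word of a node, the part $s_rs_{r+1}\cdots$ is a prefix of the word of its $(r-1)$st ancestor.

\smallskip\noindent\textbf{Step 2: a change of variables.} Let $\omega(y)$ be the mask drawn when node $y$ is created. If $y$ has position $jm$, define
\[
\tau(y):=\begin{cases}\vartheta,&j=0,\\ b_{m-1}b_m,&j\ge1\text{ and the word of $y$ fits $jm$ to depth $k-1$},\\0,&\text{otherwise},\end{cases}
\]
and put $\sigma(y):=\omega(y)\oplus\tau(y)$. For all other nodes, put $\sigma(y):=\omega(y)$. Since $\tau(y)$ is determined before $\omega(y)$ is drawn, the $\sigma(y)$ are independent fair bits. They are independent of $\vartheta$, of the random coordinates, and of the algorithm's own randomness.

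Suppose a call requires test $j$ for a word $s$. Let $y$ be the node that created $s_2$. Its word fits $jm$ to depth $k-1$. For $j<D$, the test says that $\bar u_1\oplus\omega(y)=\tau(y)$, which is the same as $\bar u_1=\sigma(y)$. Test $D$ says that $\tau(y)=1$. Thus only test $D$ requires a value of $\tau$.

In the second case of the definition of $\tau(y)$, let $y'$ be the node that created the $m$th symbol of the word of $y$, and let $y''$ be its parent. Since $k-1-m=m^2$, their positions are $(j-1)m+1$ and $(j-1)m$. With $u_r$ now denoting the actions in the word of $y$,
\begin{equation}\label{eq:gate}
\tau(y)=\big(\bar u_{m-1}\oplus\sigma(y')\big)\cdot\big(\bar u_m\oplus\sigma(y'')\oplus\tau(y'')\big).
\end{equation}

\smallskip\noindent\textbf{Step 3: counting gates.} Call the pair $(y',\bar u_{m-1})$ a \emph{gate} of level $j-1$. It is \emph{open} if the first factor in \eqref{eq:gate} equals $1$. Let the simulator evaluate \eqref{eq:gate} by inspecting the gate first, and evaluating $\tau(y'')$ only if the gate is open. Nodes at positions congruent to $1$ modulo $m$ have their bits $\sigma$ read only in such inspections.

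Let $I_j$ be the number of different gates of level $j$ inspected during the whole run, and $O_j$ the number of open ones among them. Each call starts at most one evaluation, so $I_{D-1}\le N$. An open gate determines $y''$, and hence at most one gate of the next lower level. Therefore $I_{j-1}\le O_j$.

A node has only two gates, and the first of them to be inspected is closed with conditional probability $1/2$. Hence $\E(I_j-O_j)\ge\E I_j/4$, that is, $\E O_j\le\frac34\E I_j$. It follows that
\[
\E O_0\le N(3/4)^D\le0.1.
\]
The bit $\vartheta$ is read only after an open gate of level $0$. Thus the runs with $\vartheta=0$ and $\vartheta=1$, using the same remaining randomness, coincide with probability at least $0.9$. The success probability is at most $0.55$.
\end{proof}

\subsection{Sample Complexity Bounds}
The upper bound in Theorem \ref{thm:lower} comes from sparse sampling \cite{KMN}. We state it with its dependence on $A$, and prove it in Appendix \ref{app:sparse}.

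\begin{lemma}\label{lem:sparse}
For $\eps\le1/2$, we have $\ln\Nind(\eps)\le C(L/\eps)\ln^2(AL/\eps)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Only the lower bound remains. Let $m$ be the largest integer with $\alpha^{m^2+m}A^{-m^2}\ge\eps$. Since $P\le A^{m^2}/11$, we have $\delta/(2P)>2\eps$. By Lemma \ref{lem:gap}, an estimate of $g^*$ within $\eps$ determines $\vartheta$. Lemma \ref{lem:hide} then gives $\Nind(\eps)>N$. Finally,
\[
\ln D=m^2\ln A-O(m)=\frac{\ln A}{\ln(A/\alpha)}\ln(1/\eps)-O\big(\sqrt{\ln(1/\eps)}\big),
\]
and $\ln A/\ln(A/\alpha)=\theta/(1+\theta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cube}]
Write the $j$th coordinate of $x\in\bx_0$ in binary, and multiply its digits by $\alpha^{j-1}$. This embeds $\bx_0$ isometrically in a cube of dimension $k\lceil\log_2(M+1)\rceil=D^{1+o(1)}$. Choose the largest $m$ for which this dimension is at most $d_1-1$, and regard $\bx_0$ as a subset of $\mathbb K:=[0,1]^{d_1-1}$. Increasing $m$ by one multiplies $D$ by $D^{o(1)}$, so $D=d_1^{1-o(1)}$.

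We extend the system to the cube in such a way that one call to the extension can be answered by one call to the original. Let $\mathbb Y$ be the quotient of $\bx_0\times[0,1/2]$ under the pseudometric
\[
\max\{|h-h'|,\ d_{\bx_0}(x,x')-h-h'\}.
\]
This is a finite metric tree with leaf set $\bx_0$, in which $x$ and $x'$ merge at height $d_{\bx_0}(x,x')/2$. The maps
\[
\tilde f((x,h),u,w):=(f(x,u,w),\alpha h)
\]
are well defined and $\alpha$-Lipschitz on $\mathbb Y$. Obtain $\tilde c(x,h)$ by moving $c(x)$ toward $\delta/2$ by the amount $\min\{h,\delta/2\}$. No leaves merge below height $\delta/2$, so $\tilde c$ is well defined and $1$-Lipschitz.

Every $1$-Lipschitz map from a subset of a metric space into a finite metric tree, or into a cube with the maximum norm, has a $1$-Lipschitz extension to the whole space \cite{AP,Kirk}. Hence there are $1$-Lipschitz maps $\Pi:\mathbb K\to\mathbb Y$ and $\iota:\mathbb Y\to\mathbb K$ that are the identity on $\bx_0$. They do not depend on $\vartheta$ or $\phi$. On $[0,1]\times\mathbb K$, define
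\[
f'((x_1,y),u,w):=\big(\alpha\,\tilde c(\Pi y),\ \iota(\tilde f(\Pi y,u,w))\big).
\]
These maps are $\alpha$-Lipschitz. If $\Pi y=(x,h)$, a call at $(x_1,y)$ is answered by one call to the original system at $x$.

Started in $[0,1]\times\bx_0$, the new system pays $\alpha$ times the original costs, one step later. Its optimal average cost is therefore $\alpha g^*$. The values for the two choices of $\vartheta$ differ by at least $\alpha\delta/(2P)=D^{-1-1/\theta-o(1)}$, which exceeds $2d_1^{-2-1/\theta}$ for large $d_1$. Lemma \ref{lem:hide} completes the proof.
\end{proof}

\begin{remark}[Consequence for control]
The proof of Lemma \ref{lem:oe}, with $\beta\to1$, shows that every policy has expected cost at least $Tg^*-L$ over $T$ steps. Suppose a controller with a transition simulator achieves at most $T(g^*+\eps)$, where $T\ge L/\eps$ is polynomial in $1/\eps$. Averaging $O(\eps^{-2})$ simulated runs then estimates $g^*$ within $2\eps$. Such a controller therefore needs $\exp(\eps^{-\theta/(1+\theta)+o(1)})$ calls in the worst case.
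\end{remark}

\section{Application to Continuous Action Spaces}\label{sec:cont}
We now add the following condition to the class of systems in the definitions of $\Nind$ and $\Ncrn$.

\begin{assumption}\label{as:cont}
The action space is $\bu=[0,1]^{d_2}$. For all $x,u,u'$, both $|c(x,u)-c(x,u')|$ and $\int d_\bx(f(x,u,w),f(x,u',w))\,\mu(dw)$ are at most $\|u-u'\|_\infty$.
\end{assumption}

Lemma \ref{lem:oe} remains valid, since the minima are attained by continuity. Restricting the actions to an $r$-net changes $\mathbb T_\beta J^*_\beta$ by at most $(1+L)r$. It therefore changes $\bar J^*_\beta$ and $g^*$ by at most $(1+L)r$.

\begin{theorem}\label{thm:cont}
Fix $\alpha\in(0,1)$ and $d_2\ge1$. For the systems satisfying Assumptions \ref{as:main} and \ref{as:cont},
\[
\lim_{\eps\to0}\frac{\ln\ln\Nind(\eps)}{\ln(1/\eps)}=1,\qquad \lim_{\eps\to0}\frac{\ln\Ncrn(\eps)}{\ln^2(1/\eps)}=\kappa:=\frac{d_2}{2\ln(1/\alpha)}.
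\]
\end{theorem}

\begin{proof}
\textbf{Independent transitions.} For the upper bound, apply Lemma \ref{lem:sparse} with accuracy $\eps/2$ to a net of mesh $\eps/(2+2L)$.

For the lower bound, fix $A$ and take a hard system from Section \ref{sec:lower}. Divide its metric and its cost by $A$. Let $u\in[0,1]^{d_2}$ act as the discrete action $\lfloor(A-1)u_1+\chi\rfloor$, where $u_1$ is its first coordinate and $\chi$ is an additional disturbance, uniform on $[0,1)$. Two actions are rounded differently with probability at most $(A-1)\|u-u'\|_\infty$, so Assumption \ref{as:cont} holds.

Every new action is a mixture of old ones, and every old action is available. Hence the optimal cost is $g^*/A$. One new call is answered by one old call. By Theorem \ref{thm:lower}, the lower limit is at least $\theta/(1+\theta)$. Now let $A\to\infty$.

\smallskip\noindent\textbf{Reusable disturbances: upper bound.} We store older actions less precisely. Take $k$, $H$, $\eta$ and $\beta=\beta_0$ as in Theorem \ref{thm:plan} and its proof, and put $\eps':=\eps/\ln^2(1/\eps)$. Let $r_j$ be the largest power of $2$ not exceeding $\min\{1,\eps'\alpha^{-j}\}$. Let $\pi_j$ round each coordinate down to the set $\{0,r_j,\dots,1-r_j\}$, so that $\pi_{j+1}\pi_j=\pi_{j+1}$. Use the action set $\pi_0(\bu)$, whose size $A$ is polynomial in $1/\eps$, and set
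\[
\cA:=\prod_{j=0}^k\pi_j(\bu),\qquad (u_0,\dots,u_k)\circ u:=(u,\pi_1u_0,\dots,\pi_ku_{k-1}).
\]

Define the costs by \eqref{eq:costs}. Under every nonanticipative control, the state used in $\ell^x_t$ is at expected distance at most
\[
\alpha^k+\sum_{j=1}^k\alpha^{j-1}r_j=\alpha^k+o(\eps)
\]
from the true state. Thus $(1-\beta)v(x)$ differs from $g^*$ by at most $\alpha^k+\beta^H+\eps/8+o(\eps)$. As in Theorem \ref{thm:plan}, the resulting estimate has expected error below $\eps/3$ for small $\eps$. Finally,
\[
\ln|\cA|=d_2\sum_{j=0}^k\ln(1/r_j)=(\kappa+o(1))\ln^2(1/\eps),
\]
and all other factors in the bound of Theorem \ref{thm:window} are $\exp(o(\ln^2(1/\eps)))$.

\smallskip\noindent\textbf{Reusable disturbances: lower bound.} Repeat the proof of Corollary \ref{cor:exp} with the metric $d_\bx(x,y)=\max_j\alpha^{j-1}\|x_j-y_j\|_\infty$ on $\bu^k$. For uniform $y$ and fixed $x$, the probability that $c_y(x)\ne3\eps$ is now at most
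\[
k\prod_{j=1}^k\min\{1,6\eps\alpha^{1-j}\}^{d_2}=\exp\big(-(\kappa+o(1))\ln^2(1/\eps)\big).\qedhere
\]
\end{proof}

\begin{remark}
The last lower bound uses deterministic systems. To first order in $\ln\Ncrn$, arbitrary noise therefore adds no difficulty. Also, under pathwise contraction, Theorem \ref{thm:learn} applied to a net of mesh $1/n$ gives loss $O(n^{-1/2}\ln^{3/2}n)$ for continuous actions. The constant depends only on $\alpha$ and $d_2$, and the work is $\exp(O(\ln^2n))$.
\end{remark}

\section{Concluding Remarks}
Wasserstein regularity makes the optimal average cost Lipschitz in the model \cite{ZSY}. We have shown that it does not make this cost learnable from polynomially many independent transitions in high dimension. For finite action sets, the curse of dimensionality disappears from both computation and statistics once the disturbances of a pathwise contracting recursion are accessible.

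Some questions remain. For a fixed finite action set, we have not determined the exponent of $\ln\Nind(\eps)$; Theorem \ref{thm:lower} places it between $\theta/(1+\theta)$ and $1$. We have not optimized the degree of the polynomial in Theorem \ref{thm:plan}, and it is too large for direct practical use. Finally, our positive results use a contracting realization $f$, and we do not claim that every Wasserstein regular kernel has one.

\appendix
\section{Auxiliary Proofs}

\subsection{Proof of Lemma \ref{lem:clock}}\label{app:clock}
Choose the values of $\lambda$ other than $*$ independently and uniformly from $\bu$. Fix $i\ne i'$. For at least $m^2-4m$ offsets $0\le r<m^2$, neither $\lambda(i-r)$ nor $\lambda(i'-r)$ equals $*$. Join $i-r$ to $i'-r$ for each such offset.

These edges form a forest. Indeed, a cycle, including a double edge, would be a full coset of the subgroup generated by $i'-i$, contained in an arc of $m^2$ points. This is impossible when $m^2\le P/2$. Hence property (b) fails for the pair $\{i,i'\}$ with probability at most $\rho:=A^{-(m^2-4m)}$.

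Each of these bad events shares variables with at most $h:=4m^2P$ bad events, itself included. The Lov\'asz local lemma \cite{AS} states that all of them can be avoided if $e\rho h\le1$. By the choice of $P$, we have $e\rho h\le4e/11<1$. \qed

\subsection{Proof of Lemma \ref{lem:sparse}}\label{app:sparse}
Put $\beta:=1-\eps/(3L)$, $H:=\lceil\ln(3/\eps)/(1-\beta)\rceil$ and $n:=\lceil324AH^2(L/\eps)^4\rceil$. From a root state, grow a tree of depth $H$ with $n$ independent successors for each vertex and action. This takes at most $2(An)^H$ calls and involves at most $(An)^H$ pairs of a vertex and an action.

For each pair, Hoeffding's inequality shows that the sample mean of $J^*_\beta$ differs from its expectation by more than $\eps/3$ with probability at most $2\exp(-2n\eps^2/(9L^2))$. Since
\[
2n\eps^2/(9L^2)\ge4H\sqrt{An}\ge H\ln(An)+\ln6,
\]
with probability at least $2/3$ no such deviation occurs.

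Run the Bellman recursion on the tree, with sample means in place of expectations and with value zero at the leaves. On the above event, induction shows that the value at the root differs from $J^*_\beta$ by at most $(\eps/3+\beta^H)/(1-\beta)$. After multiplication by $1-\beta$, it is within $\eps$ of $g^*$ by Lemma \ref{lem:oe}. Finally, $\ln(2(An)^H)\le C(L/\eps)\ln^2(AL/\eps)$. \qed

\end{document}
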